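\documentclass[british]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,babel}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{example}[thm]{Example}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\dd}{\mathrm{d}}
\title{A Dimension-Free Phase Transition\\ for de Finetti Voting Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a de Finetti voting model, the votes in $M$ groups are independent given a random bias for each group. For fixed $M$ and contractions of a fixed bias distribution, Toth found three limit laws for the group voting margins. We allow arbitrary bias distributions and arbitrary growth of $M$, assuming that the smallest group size $N$ tends to infinity and the largest bias tends to zero in probability. We compare the model with a Gaussian mixture. If this mixture is contiguous to the standard normal law after the biases are inflated by some fixed factor larger than one, then the normal scores of the margins approach the mixture in total variation. The thresholds for asymptotic independence of the voters and for asymptotic singularity to independent voting are the Gaussian ones, up to a factor $1+o(1)$ in the biases. For biases bounded by a constant over the square root of the group size, we prove upper and lower bounds on the Hellinger error which match up to constants and a rescaling of the biases by $1+O(1/N)$. No constant depends on $M$.
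\end{abstract}

Keywords: de Finetti voting models, Gaussian mixtures, dimension-free limit theorems, contiguity, phase transitions

2020 Mathematics Subject Classification: 60F05, 62B15, 91B12

\section{Introduction}

Mixtures of product measures are a standard model for correlated voting. Consider $n$ voters, divided into $M$ groups of sizes $n_1,\ldots,n_M$, and set $N:=\min_\lambda n_\lambda$. Voter $i$ of group $\lambda$ casts a vote $X_{\lambda i}\in\{-1,1\}$. The voting margin of the group is $S_\lambda:=\sum_iX_{\lambda i}$.

\begin{defn}
For a vector of \emph{biases} $m\in[-1,1]^M$, let $P_m$ be the law of independent votes with $\IE X_{\lambda i}=m_\lambda$. The \emph{de Finetti voting model} with \emph{de Finetti measure} $\mu$, a probability measure on $[-1,1]^M$, is $\IP:=\int P_m\,\mu(\dd m)$. We regard $m$ as a random vector with law $\mu$, and we set $\theta_\lambda:=\sqrt{n_\lambda}\,m_\lambda$.
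\end{defn}

Toth \cite{To} also admits measures on $\IR^M$ followed by a map into $[-1,1]^M$. Taking the image measure reduces this to our setting. We do not need his assumption that $\mu$ is symmetric.

The main theorem of \cite{To} describes a phase transition. Let $M$ be fixed and $m_\lambda=\varepsilon_{n,\lambda}\xi_\lambda$, where $\xi$ is a fixed random vector and $\varepsilon_{n,\lambda}\to0$. Let $Z$ be an independent standard normal vector. If $\sqrt{n_\lambda}\,\varepsilon_{n,\lambda}\to0$ for all $\lambda$ (the fast regime), then $(S_\lambda/\sqrt{n_\lambda})_\lambda$ converges in distribution to $Z$. If $\sqrt{n_\lambda}\,\varepsilon_{n,\lambda}\to h_\lambda>0$ (the critical regime), the limit is $(Z_\lambda+h_\lambda\xi_\lambda)_\lambda$. If $\sqrt{n_\lambda}\,\varepsilon_{n,\lambda}\to\infty$ (the slow regime), then $(S_\lambda/(n_\lambda\varepsilon_{n,\lambda}))_\lambda$ converges to $\xi$. The first statement is proved there for general de Finetti measures as well.

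An electorate may have far more precincts than there are voters in a precinct. We therefore ask what becomes of this theorem when $M$ grows and $\mu$ has no particular form. We show that the Gaussian vector $Z+\theta$ still locates the transition, and still gives the limit law in the fast and critical regimes, \emph{however fast $M$ grows}. The approximation holds in total variation, jointly for all groups. It requires the following continuity correction, which is the quantile transformation of Brown, Carter, Low and Zhang \cite{BCLZ}.

\begin{defn}
Let $F_k$ be the distribution function of a sum of $k$ independent fair signs, let $\Phi$ be the standard normal distribution function, and set $q_k(z):=\min\{s:F_k(s)\geq\Phi(z)\}$. Given the votes, draw $Y_\lambda$ from the standard normal law conditioned on the interval $\{z:q_{n_\lambda}(z)=S_\lambda\}$, independently for each $\lambda$. We call $Y$ the vector of \emph{normal scores} and write $Q$ for its law under $\IP$.
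\end{defn}

The correction does not depend on $\mu$. By Tusn\'ady's inequality \cite[Lemma 4]{BM},
\begin{equation}\label{eq:tus}
\left|\frac{q_k(z)}{\sqrt k}-z\right|\leq\frac{2+z^2/4}{\sqrt k},\qquad z\in\IR,
\end{equation}
so $Y_\lambda$ is close to $S_\lambda/\sqrt{n_\lambda}$ whenever it is of moderate size.

We briefly discuss related work. For a single group, rates of convergence are known for a fixed de Finetti measure \cite{MPS,DF} and, by way of a Gaussian mixture, for the Curie-Weiss model \cite{BBE}. A central limit theorem for a particular block spin model with a growing number of blocks is proved in \cite{JLL}. The closest general results are the Hellinger and total variation approximations of binomial and multinomial laws in \cite{Ca,BCLZ,Ou}. Applied to our problem, they condition on the biases and add up one error for each group. For bounded $\theta_\lambda$, this gives a squared Hellinger error of order $\sum_\lambda\IE\theta_\lambda^2/n_\lambda$, which can diverge in the critical regime (see Example \ref{ex:path}).

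The principle that weak signals behave as if observed in Gaussian noise is known as channel universality. It was developed for low-rank matrix estimation in \cite{LKZ,KXZ}. Kunisky \cite{Ku} proved a version for general priors, which concerns the $L^2$ norm of low-degree parts of the likelihood ratio and assumes bounds on $\ell^p$ norms of the signal. Our results concern the whole law, and our non-asymptotic bounds restrict the biases only coordinate by coordinate. To our knowledge, no such results were previously available for arbitrary mixing measures.

Section \ref{sec:results} states the results. The extension of Toth's theorem is Theorem \ref{thm:phase}, and it rests on the non-asymptotic Theorems \ref{thm:error} and \ref{thm:indep}. The proofs are in Section \ref{sec:proofs}. Section \ref{sec:examples} gives two examples, and Section \ref{sec:conclusion} concludes.

\section{Results}\label{sec:results}

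\begin{notation}
We write $\gamma$ for the standard normal law in any dimension, $Z$ for a vector with law $\gamma$, and $\circ$ for componentwise multiplication. The Hellinger distance is defined by $H^2(P,P'):=1-\int\sqrt{\dd P\,\dd P'}$. It is related to the total variation distance by $H^2\leq\TV\leq H\sqrt{2-H^2}$, so the two distances tend to $0$, or to $1$, together.

For $t\in(0,\infty)^M$, let $G_t$ be the law of $Z+t\circ\theta$, with $Z$ independent of $\theta$. A scalar $t$ stands for a constant vector. The density of $G_t$ with respect to $\gamma$ and its relative entropy are
\[
L_t(z):=\int\prod_\lambda e^{t_\lambda\theta_\lambda z_\lambda-t_\lambda^2\theta_\lambda^2/2}\,\mu(\dd m),\qquad D(t):=\int L_t\ln L_t\,\dd\gamma .
\]
Let $c_\alpha(t)$, $\alpha\in\mathbb N_0^M$, be the coefficients of $\sqrt{L_t}$ in the orthonormal Hermite basis of $L^2(\gamma)$, and set
\[
\Xi(t):=\sum_\alpha\min\Big\{1,\sum_\lambda\frac{\alpha_\lambda}{n_\lambda}\Big\}\,c_\alpha(t)^2 .
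\]
\end{notation}

The quantity $\Xi$ is a Gaussian noise sensitivity of $\sqrt{L_t}$. Our first theorem says that it governs the error of the Gaussian approximation from both sides.

\begin{thm}\label{thm:error}
For every $h>0$ there are positive constants $c,C,K,N_0$, depending only on $h$, with the following property. Consider any de Finetti voting model with $N\geq N_0$ and $\max_\lambda|\theta_\lambda|\leq h$ almost surely, and set $t^\pm_\lambda:=e^{\pm K/n_\lambda}$. Then
\begin{equation}\label{eq:twosided}
c\,\Xi(t^-)\leq H^2(Q,G_1)\leq C\,\Xi(t^+).
\end{equation}
Moreover, for every number $T\geq e^{K/N}$,
\begin{equation}\label{eq:entropy}
H^2(Q,G_1)\leq\frac{C}{T-1}\,\frac{D(T)}{N}.
\end{equation}
\end{thm}

In particular, under these assumptions a bounded entropy $D(2)$ gives $\TV(Q,G_1)=O(N^{-1/2})$ for any number of groups. Example \ref{ex:iid} shows that (\ref{eq:entropy}) with $T=2$ is attained up to a constant.

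Under independent voting $P_0$, the vector $Y$ has law $\gamma$. The density $\dd\IP/\dd P_0$ is a function of the margins, hence of $Y$, and this function is $\dd Q/\dd\gamma$. Thus
\begin{equation}\label{eq:suff}
H(Q,\gamma)=H(\IP,P_0),\qquad\TV(Q,\gamma)=\TV(\IP,P_0).
\end{equation}
The next theorem compares this distance with its Gaussian counterpart. There is no additive error, and $\theta$ may be large.

\begin{thm}\label{thm:indep}
There are absolute constants $c,C>0$ with the following property. Consider any de Finetti voting model in which, for every $\lambda$, $|m_\lambda|\leq\varepsilon_\lambda$ almost surely and $\zeta_\lambda:=1/n_\lambda+\varepsilon_\lambda^2\leq c$. Set $s^\pm_\lambda:=e^{\pm C\zeta_\lambda}$. Then
\[
H(G_{s^-},\gamma)\leq H(\IP,P_0)\leq H(G_{s^+},\gamma).
\]
\end{thm}

We turn to sequences of models, in which $M$, the group sizes and $\mu$ may all depend on $n$. Recall that $G_t$ is \emph{contiguous} to $\gamma$ if $\gamma(A_n)\to0$ implies $G_t(A_n)\to0$ for all sequences of Borel sets $A_n\subset\IR^{M}$.

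\begin{thm}\label{thm:phase}
Consider a sequence of de Finetti voting models with $N\to\infty$ and $\max_\lambda|m_\lambda|\to0$ in probability. The number of groups is arbitrary. Below, $t$ is a positive number which does not depend on $n$.
\begin{enumerate}
\item If $\TV(G_t,\gamma)\to0$ for some $t>1$, then $\TV(Q,\gamma)\to0$. Conversely, if $\TV(Q,\gamma)\to0$, then $\TV(G_t,\gamma)\to0$ for all $t<1$.
\item If $G_t$ is contiguous to $\gamma$ for some $t>1$, then $\TV(Q,G_1)\to0$.
\item If $\TV(G_t,\gamma)\to1$ for some $t<1$, then $\TV(Q,\gamma)\to1$. Conversely, if $\TV(Q,\gamma)\to1$, then $\TV(G_t,\gamma)\to1$ for all $t>1$.
\end{enumerate}
\end{thm}

These statements correspond to the fast, critical and slow regimes. As in \cite{To}, the three cases do not cover all sequences. If $M$ is fixed and $\theta$ is tight, then $G_2$ is contiguous to $\gamma$. Statement 2 and (\ref{eq:tus}) therefore contain Toth's fast and critical limit theorems.

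The rescaling of the biases cannot be avoided.

\begin{prop}\label{prop:sharp}
Fix $N\geq2$, $\varepsilon\in(0,1)$ and $t>0$. In each of the following cases there is a sequence of models with symmetric de Finetti measures, groups of size $N$, and $|m_\lambda|\leq\varepsilon$, which has the stated limits.
\begin{enumerate}
\item If $t^2\leq1+\varepsilon^2/6$: $\quad\TV(\IP,P_0)\to1$ and $\TV(G_t,\gamma)\to0$.
\item If $t^4>1-1/N$: $\quad\TV(\IP,P_0)\to0$ and $\TV(G_t,\gamma)\to1$.
\end{enumerate}
\end{prop}

Hence neither summand of $\zeta_\lambda$ in Theorem \ref{thm:indep} can be replaced by one of smaller order. By a diagonal argument, each implication in Theorem \ref{thm:phase} fails for $t=1$.

Statement 3 of Theorem \ref{thm:phase} asserts singularity and gives no limit law. For completeness, we record what the classical method of \cite{Ca,Ou} gives for the uncorrected margins in all three regimes.

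\begin{prop}\label{prop:raw}
Let $\widehat S_\lambda$ be the point of $n_\lambda+2\mathbb Z$ nearest to $\sqrt{n_\lambda}(Z_\lambda+\theta_\lambda)$. There is an absolute constant $C$ such that every de Finetti voting model satisfies
\[
H^2\big(\mathrm{law}(S),\mathrm{law}(\widehat S)\big)\leq C\sum_\lambda\big(n_\lambda^{-2}+\IE m_\lambda^4\big).
\]
If $\mu=\delta_0$ and all groups have size $N\to\infty$, the left-hand side tends to $0$ only if $M=o(N^2)$.
\end{prop}

For fixed $M$ the bound tends to $0$ under the assumptions of \cite{To}. This yields the slow limit theorem of that article, as well as its theorem on groups in different regimes. The last sentence of the proposition explains why we use normal scores when $M$ is unrestricted.

\section{Proofs}\label{sec:proofs}

We replace the groups by Gaussian variables one at a time, as in Lindeberg's method and in the tensorisation of channel comparisons (see \cite{PW}). The main point is that the error of each replacement can be absorbed completely by a small change of scale and correlation in that one coordinate. Consequently, no errors accumulate.

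We will use two elementary facts. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big(\int f\,\dd P-\int f\,\dd P'\Big)^2\leq4H^2(P,P')\int f^2\,\dd(P+P').
\end{equation}
For $a\in(0,1]^M$, the Ornstein-Uhlenbeck operator $U_af(z):=\IE f(a\circ z+\sqrt{1-a^2}\circ Z)$ is a contraction on $L^1(\gamma)$. It multiplies the Hermite coefficient of index $\alpha$ by $\prod_\lambda a_\lambda^{\alpha_\lambda}$, and $U_aL_t=L_{a\circ t}$. By Jensen's inequality, $H(G_t,\gamma)$ and $D(t)$ are therefore non-decreasing in each $t_\lambda$.

\subsection{Proof of Theorem \ref{thm:error}}

In this subsection, $c$ and $C$ denote positive constants which depend only on $h$ and may change from line to line.

\subsubsection{Estimates for a single group}

Consider one group of size $k$, where $k$ exceeds a constant depending on $h$. Let $Z$ be a standard normal variable and $W:=q_k(Z)/\sqrt k$. Then $W$ is distributed as a normalised sum of $k$ fair signs, so $\IE e^{aW}\leq e^{a^2/2}$ for all real $a$. For a probability measure $\nu$ on $[-h,h]$, we write $t\nu$ for its image under $x\mapsto tx$, and we set
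\begin{align*}
g_\nu(z)&:=\int e^{xz-x^2/2}\,\nu(\dd x),\qquad r(\nu):=\Big|\int x\,\nu(\dd x)\Big|+\int x^2\,\nu(\dd x),\\
b_\nu(z)&:=\int\Big(1-\frac{x^2}k\Big)^{k/2}\exp\Big(z\sqrt k\,\operatorname{artanh}\frac x{\sqrt k}\Big)\,\nu(\dd x).
\end{align*}
If $\theta$ has law $\nu$, then $g_\nu(Z)$ and $b_\nu(W)$ are the densities of $G_1$ and $Q$ with respect to $\gamma$, evaluated at $Z$. In particular, both have mean $1$.

By Taylor's formula, $|\int\psi\,\dd\nu|\leq r(\nu)\big(|\psi'(0)|+\sup_{[-h,h]}|\psi''|\big)$ whenever $\psi(0)=0$. For complex $z$ and $t\in[1/2,1]$, this gives
\begin{equation}\label{eq:g}
|g_\nu(z)-1|\leq Cr(\nu)e^{(h+1)|z|},\qquad|g_{t\nu}(z)-g_\nu(z)|\leq C(1-t)r(\nu)e^{(h+1)|z|}.
\end{equation}
Written as exponentials, the integrands of $b_\nu$ and $g_\nu$ have exponents which differ by at most $Cx^2(1+|z|)/k$. Hence, again for complex $z$,
\begin{equation}\label{eq:b}
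|b_\nu(z)-g_\nu(z)|\leq Cr(\nu)k^{-1}e^{C|z|}.
\end{equation}
By Cauchy's estimates, (\ref{eq:g}) and (\ref{eq:b}) also hold for the first four derivatives in $z$. On the real line we have $g_\nu,b_\nu\geq ce^{-C|z|}$.

Let $\rho$ be a second probability measure on $[-h,h]$. We abbreviate $r:=r(\nu)$ and $\tilde r:=r(\rho)$, and define
\[
\|f\|_*:=\max_{0\leq j\leq4}\,\sup_{z\in\IR}e^{-(h+2)|z|}|f^{(j)}(z)|,\qquad\omega:=\|g_\nu-g_\rho\|_* .
\]
The first two moments of $\nu$ are $\IE Zg_\nu(Z)$ and $\IE(Z^2-1)g_\nu(Z)$. Together with (\ref{eq:g}), this shows
\begin{equation}\label{eq:omega}
\omega\leq C(r+\tilde r),\qquad\tilde r\leq r+C\omega.
\end{equation}
Write $f\preceq y$ if $|f^{(j)}(z)|\leq Cye^{C|z|}$ for all real $z$ and $0\leq j\leq4$. The identity $\sqrt f-\sqrt g=(f-g)/(\sqrt f+\sqrt g)$, the chain rule and the bounds above yield
\begin{equation}\label{eq:roots}
u:=\sqrt{g_\nu}-1\preceq r,\qquad\sqrt{b_\nu}-\sqrt{g_\nu}\preceq r/k,\qquad\Delta:=\sqrt{g_\nu}-\sqrt{g_\rho}\preceq\omega.
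\end{equation}

\begin{lem}\label{lem:E}
On at least one of the intervals $[-1,-1/2]$ and $[1/2,1]$ we have $|g_\nu'|\geq cr$. Moreover, $\mathcal E:=\sqrt{b_\nu(W)}-\sqrt{g_\nu(Z)}$ satisfies
\[
\frac{cr^2}k\leq\IE\mathcal E^2\leq\frac{Cr^2}k,\qquad|\IE\,\mathcal E\Delta(Z)|\leq\frac{Cr\omega}k .
\]
\end{lem}

\begin{proof}
Let $v_1,v_2$ be the first two moments of $\nu$. We have $g_\nu''\geq cv_2$ on $[-1,1]$ and $|g_\nu'(0)-v_1|\leq hv_2/2$. Let $I:=[1/2,1]$ if $g_\nu'(0)\geq0$, and $I:=[-1,-1/2]$ otherwise. On $I$ we then have $|g_\nu'|\geq|g_\nu'(0)|+cv_2/2\geq c'r$.

By (\ref{eq:tus}), (\ref{eq:roots}) and Taylor's formula,
\begin{equation}\label{eq:lin}
\big\|\mathcal E-u'(Z)(W-Z)\big\|_{L^2}\leq Cr/k,\qquad\big\|u'(Z)(W-Z)\big\|_{L^2}\leq Cr/\sqrt k .
\end{equation}
The variable $W$ takes values in a lattice $\mathcal L$ of span $2/\sqrt k$, and $|u'|\geq cr$ on $I$. Therefore
\[
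\IE\,u'(Z)^2(W-Z)^2\geq cr^2\int_I\operatorname{dist}(z,\mathcal L)^2\,\dd z\geq c'r^2/k .
\]
For large $k$, both bounds on $\IE\mathcal E^2$ follow.

Let $F$ be a primitive of $u'\Delta$. By (\ref{eq:roots}), its derivatives of orders $1$ to $4$ are bounded by $Cr\omega e^{C|z|}$. Using (\ref{eq:lin}), and then Taylor's formula with (\ref{eq:tus}), we get
\[
\IE\,\mathcal E\Delta(Z)=\IE F'(Z)(W-Z)+O(r\omega/k)=\IE F(W)-\IE F(Z)+O(r\omega/k).
\]
The last difference depends only on the laws of $W$ and $Z$. Replace the $k$ fair signs in $W$ by standard normal variables one at a time. The first three moments agree, and all intermediate sums have uniformly bounded exponential moments. Each step thus changes the expectation of $F$ by $O(r\omega/k^2)$, which completes the proof.
\end{proof}

Define $\Gamma(\nu,\rho)\geq0$ by $\Gamma(\nu,\rho)^2:=\int_{-1}^1\big(g_\nu'/g_\nu-g_\rho'/g_\rho\big)^2\,\dd z$.

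\begin{lem}\label{lem:compact}
For every $\eta>0$ there are $C_\eta<\infty$ and $t_\eta\in[1/2,1)$, depending only on $\eta$ and $h$, such that $\omega\leq\eta r+C_\eta\Gamma(t\nu,t\rho)$ for all $\nu,\rho$ and all $t\in[t_\eta,1]$.
\end{lem}

\begin{proof}
We first show that for every $\eta>0$ there is a $C_\eta$ such that
\begin{equation}\label{eq:compact}
\omega\leq\eta(r+\tilde r)+C_\eta\Gamma(\nu,\rho)\quad\text{for all }\nu,\rho.
\end{equation}
Otherwise there are $\nu_i,\rho_i$ with $\omega_i>\eta(r_i+\tilde r_i)+i\,\Gamma(\nu_i,\rho_i)$. By (\ref{eq:g}), the entire functions $f_i:=(g_{\nu_i}-g_{\rho_i})/\omega_i$ and their first four derivatives are bounded by $C\eta^{-1}e^{(h+1)|z|}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $f$. Since the weight in $\|\cdot\|_*$ is $e^{-(h+2)|z|}$, it converges in that norm too. Thus $\|f\|_*=1$ and $\IE f(Z)=0$. Along a further subsequence, $\rho_i$ converges weakly to some $\rho$, and then $g_{\rho_i}\to g_\rho$ locally uniformly on $\mathbb C$. Now
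\[
f_i'g_{\rho_i}-f_ig_{\rho_i}'=\frac{g_{\nu_i}g_{\rho_i}}{\omega_i}\Big(\frac{g_{\nu_i}'}{g_{\nu_i}}-\frac{g_{\rho_i}'}{g_{\rho_i}}\Big)
\]
has norm at most $C/i$ in $L^2[-1,1]$. So $f$ is a constant multiple of $g_\rho$ on $[-1,1]$, and hence everywhere. As $\IE f(Z)=0$ and $\IE g_\rho(Z)=1$, we obtain $f=0$, a contradiction.

Next apply (\ref{eq:compact}) to $t\nu$ and $t\rho$, noting that $r(t\nu)\leq r$ and $r(t\rho)\leq\tilde r$. With (\ref{eq:g}) and (\ref{eq:omega}), this gives
\[
\omega\leq\|g_{t\nu}-g_{t\rho}\|_*+C(1-t)(r+\tilde r)\leq\big(\eta+C(1-t)\big)(2r+C\omega)+C_\eta\Gamma(t\nu,t\rho).
\]
For small $\eta$ and $1-t$, the term containing $\omega$ can be absorbed into the left-hand side. Renaming $\eta$ proves the lemma.
\end{proof}

\subsubsection{A comparison without additive error}

Let $Z,Z'$ be jointly normal standard variables with correlation $e^{-\tau}$, and set
\[
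A:=\IE\sqrt{b_\nu(W)g_\rho(Z)},\qquad J(t,\tau):=\IE\sqrt{g_{t\nu}(Z)g_{t\rho}(Z')}.
\]

\begin{lem}\label{lem:one}
There are $K\geq1$, $\kappa\in(0,1]$ and $N_0\in\mathbb N$, depending only on $h$, such that for all $k\geq N_0$ and all probability measures $\nu,\rho$ on $[-h,h]$,
\[
J\big(e^{K/k},2K/k\big)\leq A\leq J\big(e^{-K/k},\kappa/k\big).
\]
\end{lem}

\begin{proof}
We have $1-A=\frac12\IE(\mathcal E+\Delta(Z))^2$ and $1-J(1,0)=\frac12\IE\Delta(Z)^2$. So Lemma \ref{lem:E} and (\ref{eq:omega}) give
\begin{equation}\label{eq:loss}
cr^2-Cr\omega\leq k\big(J(1,0)-A\big)\leq C(r^2+\tilde r^2).
\end{equation}
For $s>0$, let $\nu_{s,z}(\dd x):=e^{sxz-s^2x^2/2}\,\nu(\dd x)/g_{s\nu}(z)$. This is a probability measure with mean $g_{s\nu}'(z)/(sg_{s\nu}(z))$, and
\begin{equation}\label{eq:factor}
g_{\sqrt{s^2+a^2}\,\nu}\Big(\frac{sz+av}{\sqrt{s^2+a^2}}\Big)=g_{s\nu}(z)\,g_{a\nu_{s,z}}(v).
\end{equation}
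Let $Z,V,V'$ be independent standard normal variables.

\emph{The first inequality.} Put $t:=e^{K/k}$ and $a^2:=t^2-1$. If $k$ is large in terms of $K$, then $2K/k\leq a^2\leq1$. The variables $(Z+aV)/t$ and $(Z+aV')/t$ have correlation $e^{-2K/k}$. By (\ref{eq:factor}) with $s=1$,
\[
J(t,2K/k)=\IE\Big[\sqrt{g_\nu(Z)g_\rho(Z)}\,\big(1-y_\nu(Z)\big)\big(1-y_\rho(Z)\big)\Big],\qquad y_\nu(z):=H^2\big(\gamma*(a\nu_{1,z}),\gamma\big).
\]
Inequality (\ref{eq:cs}) with $f(x)=x$ shows that $y_\nu\geq ca^2(g_\nu'/g_\nu)^2$. Also, $1-(1-y)(1-y')\geq(y+y')/2$ for $y,y'\in[0,1]$. By the first assertion of Lemma \ref{lem:E},
\[
J(1,0)-J(t,2K/k)\geq ca^2\int_{-1}^1\big((g_\nu')^2+(g_\rho')^2\big)\,\dd z\geq\frac{c'K}k(r^2+\tilde r^2).
\]
In view of (\ref{eq:loss}), the first inequality holds for every sufficiently large $K$, once $k$ is large in terms of $K$.

\emph{The second inequality.} Now put $t:=e^{-K/k}$ and $a^2:=1-t^2$. For $k\geq2K$ we have $t\geq1/2$ and $a^2\geq K/k$. Write $\Gamma:=\Gamma(t\nu,t\rho)$. By (\ref{eq:factor}) with $s=t$, followed by (\ref{eq:cs}),
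\[
J(t,0)-J(1,0)=\IE\Big[\sqrt{g_{t\nu}(Z)g_{t\rho}(Z)}\;H^2\big(\gamma*(a\nu_{t,Z}),\gamma*(a\rho_{t,Z})\big)\Big]\geq\frac{cK}k\,\Gamma^2 .
\]
Let $p_j$ and $\tilde p_j$ be the Hermite coefficients of $\sqrt{g_{t\nu}}$ and $\sqrt{g_{t\rho}}$. By (\ref{eq:roots}), $\sum_jjp_j^2=\|(\sqrt{g_{t\nu}})'\|_{L^2(\gamma)}^2\leq Cr^2$, and likewise for $\rho$. Hence
\[
|J(t,0)-J(t,\tau)|=\Big|\sum_j(1-e^{-j\tau})p_j\tilde p_j\Big|\leq C\tau r\tilde r\leq C'\tau r(r+\omega).
\]
Combining the last two displays with (\ref{eq:loss}), we find constants $c_1,C_1>0$, depending only on $h$, such that for all $\kappa\in(0,1]$
\[
k\big(J(t,\kappa/k)-A\big)\geq(c_1-C_1\kappa)r^2-C_1r\omega+c_1K\Gamma^2 .
\]
Choose $\kappa=\eta:=\min\{1,c_1/(4C_1)\}$. If $k$ is so large that $t\geq t_\eta$, then Lemma \ref{lem:compact} bounds the right-hand side from below by
\[
\tfrac12c_1r^2-C_1C_\eta r\Gamma+c_1K\Gamma^2 .
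\]
This is non-negative as soon as $K\geq C_1^2C_\eta^2/(2c_1^2)$. We fix a $K$ which is large enough for both inequalities, and then choose $N_0$.
\end{proof}

\subsubsection{Many groups}

Let $\tilde\mu$ be a second de Finetti measure, with Gaussian mixtures $\tilde G_t$ and densities $\tilde L_t$. For $\tau\in[0,\infty)^M$, let $(Z_\lambda,Z_\lambda')$ be independent pairs of jointly normal standard variables with correlations $e^{-\tau_\lambda}$. We set
\[
\mathcal J(t,\tau):=\IE\sqrt{L_t(Z)\tilde L_t(Z')},\qquad\tau^+_\lambda:=2K/n_\lambda,\qquad\tau^-_\lambda:=\kappa/n_\lambda.
\]

\begin{lem}\label{lem:many}
If $N\geq N_0$ and $\max_\lambda|\theta_\lambda|\leq h$ almost surely under both $\mu$ and $\tilde\mu$, then
\[
\mathcal J(t^+,\tau^+)\leq1-H^2(Q,\tilde G_1)\leq\mathcal J(t^-,\tau^-).
\]
\end{lem}

\begin{proof}
Each of the three expressions has the form
\[
\IE\sqrt{\int\prod_\lambda f_\lambda(\theta_\lambda)\,\dd\mu\;\int\prod_\lambda\tilde f_\lambda(\theta_\lambda)\,\dd\tilde\mu},
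\]
where the $(f_\lambda,\tilde f_\lambda)$ are independent pairs of positive continuous random functions on $[-h,h]$. In the middle expression, the pair is $x\mapsto(b_{\delta_x}(W_\lambda),g_{\delta_x}(Z_\lambda))$, with $k=n_\lambda$. In the outer expressions, it is $x\mapsto(g_{t_\lambda\delta_x}(Z_\lambda),g_{t_\lambda\delta_x}(Z_\lambda'))$.

We pass from one expression to its neighbour by replacing one pair at a time. When replacing pair $\lambda$, we condition on all the others, whichever type they have. The two integrals then equal $w\int f_\lambda\,\dd\nu$ and $\tilde w\int\tilde f_\lambda\,\dd\rho$. Here the numbers $w,\tilde w>0$ and the probability measures $\nu,\rho$ on $[-h,h]$ depend only on the other pairs. The conditional expectation is therefore $\sqrt{w\tilde w}$ times the corresponding quantity in Lemma \ref{lem:one}. By that lemma, every replacement changes the expectation in the required direction.
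\end{proof}

To prove Theorem \ref{thm:error}, take $\tilde\mu=\mu$. Since $\sum_\alpha c_\alpha(t)^2=1$, we have
\[
1-\mathcal J(t,\tau)=\sum_\alpha\big(1-e^{-\sum_\lambda\alpha_\lambda\tau_\lambda}\big)c_\alpha(t)^2 .
\]
For $x\geq0$, we have $1-e^{-2Kx}\leq2K\min\{1,x\}$ and $1-e^{-\kappa x}\geq\frac\kappa2\min\{1,x\}$. So Lemma \ref{lem:many} gives (\ref{eq:twosided}).

For (\ref{eq:entropy}), let $V$ be an independent copy of $Z$ and $a_\lambda^2:=(t_\lambda^+)^2-1$. Let $L^+$ be the value of $L_{t^+}$ at $((Z_\lambda+a_\lambda V_\lambda)/t_\lambda^+)_\lambda$. Then $\IE(L^+\mid Z)=L_1(Z)$ and $\mathcal J(t^+,\tau^+)=\IE[\IE(\sqrt{L^+}\mid Z)^2]$. If $R>0$ has mean $1$, then Jensen's inequality under the measure with density $R$ gives
\[
(\IE\sqrt R)^2\geq e^{-\IE R\ln R}\geq1-\IE R\ln R.
\]
We apply this to $R=L^+/L_1(Z)$, conditionally on $Z$, and obtain
\[
H^2(Q,G_1)\leq\IE L^+\ln\frac{L^+}{L_1(Z)}=D(t^+)-D(1)\leq D(e^{K/N})-D(1).
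\]
Finally, $D(\sqrt s)=\frac s2\IE|\theta|^2-I(s)$, where $I(s)$ is the mutual information between $\theta$ and $Z+\sqrt s\,\theta$. By \cite{GSV}, $I'(s)$ is half the minimum mean square error of estimating $\theta$, which is non-increasing in $s$. So $s\mapsto D(\sqrt s)$ is convex, and
\[
D(e^{K/N})-D(1)\leq\frac{e^{2K/N}-1}{T^2-1}\,D(T).
\]
This completes the proof of Theorem \ref{thm:error}.

\subsection{Proof of Theorem \ref{thm:indep}}\label{sec:blocks}

Since Lemma \ref{lem:many} does not depend on $M$, we are free to split the groups. Let $K$ and $N_0$ be the constants for $h=2$, and assume $\zeta_\lambda\leq1/N_0$ for all $\lambda$. Then $k_\lambda:=\lfloor1/\zeta_\lambda\rfloor$ lies in $[N_0,n_\lambda]$. Divide group $\lambda$ into blocks of sizes $k_{\lambda j}\in[k_\lambda,2k_\lambda)$. These satisfy
\[
1/k_{\lambda j}\leq2\zeta_\lambda,\qquad k_{\lambda j}\,\varepsilon_\lambda^2\leq2 .
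\]
We regard $\IP$ as a de Finetti voting model whose groups are the blocks, where each block of group $\lambda$ has bias $m_\lambda$. Lemma \ref{lem:many} applies to this block model. Its Gaussian density with scales $(t_{\lambda j})$ at the point $(z_{\lambda j})$ equals $L_{\bar t}(\bar z)$, where
\begin{equation}\label{eq:bar}
\bar t_\lambda^{\,2}:=\sum_j\frac{k_{\lambda j}}{n_\lambda}\,t_{\lambda j}^2,\qquad\bar z_\lambda:=\sum_j\sqrt{\frac{k_{\lambda j}}{n_\lambda}}\,\frac{t_{\lambda j}}{\bar t_\lambda}\,z_{\lambda j}.
\end{equation}
The map $z\mapsto\bar z$ sends standard normal vectors to standard normal vectors. For $t_{\lambda j}=e^{\pm K/k_{\lambda j}}$, the resulting scales $\bar t^{\,\pm}_\lambda$ lie in $[e^{-2K\zeta_\lambda},e^{2K\zeta_\lambda}]$. Lemma \ref{lem:many} with $\tilde\mu=\delta_0$, together with (\ref{eq:suff}), now reads
\[
H(G_{\bar t^{-}},\gamma)\leq H(\IP,P_0)\leq H(G_{\bar t^{+}},\gamma).
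\]
By monotonicity in the scale, the theorem follows with $C=2K$.

\subsection{Proof of Theorem \ref{thm:phase}}

There are numbers $\varepsilon=\varepsilon(n)\to0$ with $\mu([-\varepsilon,\varepsilon]^M)\to1$. Conditioning $\mu$ on this cube changes $Q$ and every $G_t$ by $o(1)$ in total variation. This affects neither the hypotheses nor the conclusions, so we may assume that $\mu$ is supported on the cube. Then $\max_\lambda\zeta_\lambda\to0$. Statements 1 and 3 follow from Theorem \ref{thm:indep}, (\ref{eq:suff}) and monotonicity in the scale.

For statement 2, suppose that $G_T$ is contiguous to $\gamma$, where $T>1$. We need a stability property of the densities.

\begin{lem}\label{lem:stable}
For each $n$, let $t\in(0,\sqrt T\,]^M$, and let $(V_\lambda,V_\lambda')$, $\lambda=1,\ldots,M$, be independent pairs of standard normal variables, not necessarily jointly normal. If $\sigma:=\max_\lambda\|V_\lambda-V_\lambda'\|_{L^2}\to0$, then $\IE|L_t(V)-L_t(V')|\to0$.
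\end{lem}

\begin{proof}
Let $\eta>0$. Since $\gamma(L_T>R)\leq1/R$, contiguity provides an $R$ such that $G_T(L_T>R)\leq\eta$ for all large $n$. Let $p$ be the part of total degree at most $d$ in the Hermite expansion of $U_{t/T}\min\{L_T,R\}$. As $L_t=U_{t/T}L_T$, we have
\[
\|p\|_{L^2(\gamma)}\leq R,\qquad\|L_t-p\|_{L^1(\gamma)}\leq\eta+RT^{-d/2}\leq2\eta
\]
for a suitable $d$ which does not depend on $n$.

Write $p=\sum_Bp_B$, where $p_B$ collects the Hermite terms whose index has support $B\subset\{1,\ldots,M\}$. This is the Hoeffding (or Efron-Stein) decomposition. If $\lambda\in B$, then $p_B(V)-p_B(V')$ has conditional mean zero given all pairs other than pair $\lambda$. So these differences are orthogonal for distinct $B$. Each $p_B$ has at most $d$ variables and degree at most $d$. By the equivalence of norms in finite dimension,
\[
|p_B(v)-p_B(v')|\leq C_d\|p_B\|_{L^2(\gamma)}\,(1+|v_B|+|v_B'|)^d\,|v_B-v_B'|.
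\]
We square this and apply the Cauchy-Schwarz inequality, separating one factor $|V_B-V_B'|$ from the rest. The result is $\IE(p_B(V)-p_B(V'))^2\leq C_d'\sigma\|p_B\|_{L^2(\gamma)}^2$. Summing over $B$ gives $\IE(p(V)-p(V'))^2\leq C_d'\sigma R^2\to0$. Hence $\limsup\IE|L_t(V)-L_t(V')|\leq4\eta$.
\end{proof}

We now work under $P_0$ and write $\Lambda:=\dd\IP/\dd P_0$. Split the groups into blocks as in Section \ref{sec:blocks}. Using independent randomisations, construct both the normal scores $Y_\lambda$ of the groups and the normal scores $Y_{\lambda j}$ of the block margins $S_{\lambda j}$. Set $\bar Y_\lambda:=\sum_j\sqrt{k_{\lambda j}/n_\lambda}\,Y_{\lambda j}$.

Apply the first inequality of Lemma \ref{lem:many} to the block model, with $\tilde\mu=\mu$. By (\ref{eq:bar}),
\[
\IE\Big(\sqrt\Lambda-\sqrt{L_1(\bar Y)}\Big)^2\leq\IE\Big(\sqrt{L_{\bar t^+}(\bar Z)}-\sqrt{L_{\bar t^+}(\bar Z')}\Big)^2\leq\IE\big|L_{\bar t^+}(\bar Z)-L_{\bar t^+}(\bar Z')\big|.
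\]
Here the $(\bar Z_\lambda,\bar Z_\lambda')$ are independent pairs of standard normal variables with correlation at least $e^{-4K\zeta_\lambda}$, and $\max_\lambda\bar t_\lambda^{\,+}\to1$. By Lemma \ref{lem:stable}, the right-hand side tends to $0$. Both $\Lambda$ and $L_1(\bar Y)$ have mean $1$, so $\IE|\Lambda-L_1(\bar Y)|\to0$.

It remains to replace $\bar Y$ by $Y$. The difference
\[
\bar Y_\lambda-\frac{S_\lambda}{\sqrt{n_\lambda}}=\sum_j\sqrt{\frac{k_{\lambda j}}{n_\lambda}}\Big(Y_{\lambda j}-\frac{S_{\lambda j}}{\sqrt{k_{\lambda j}}}\Big)
\]
is a sum of independent centred variables. By (\ref{eq:tus}), its second moment is $O(\zeta_\lambda)$. The same bound holds for $Y_\lambda-S_\lambda/\sqrt{n_\lambda}$. The pairs $(Y_\lambda,\bar Y_\lambda)$ are independent and have standard normal marginals, so Lemma \ref{lem:stable} gives $\IE|L_1(\bar Y)-L_1(Y)|\to0$. Since $\Lambda=(\dd Q/\dd\gamma)(Y)$, we conclude that
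\[
2\TV(Q,G_1)=\IE|\Lambda-L_1(Y)|\to0 .
\]

\subsection{Proof of Proposition \ref{prop:sharp}}

We use the truncation argument familiar from soft covering and from the random energy model. Let $\nu$ be a probability measure on $[-\varepsilon,\varepsilon]$ and let $a>0$. Take $B:=\lceil e^{a\ell}\rceil$ disjoint regions of $\ell$ groups each. Choose one region uniformly at random, give its groups independent biases with law $\nu$, and give all other groups bias $0$.

The following applies both to $\IP$ with reference law $P_0$ and to $G_t$ with reference law $\gamma$. Under the reference law, the density is the average of $B$ independent copies of a product $R$ of $\ell$ single-group densities. Let $I$ be the relative entropy for a single group with bias law $\nu$, and let $\ell\to\infty$.

If $I<a'<a$, then $R\mathbf 1\{R\leq e^{a'\ell}\}$ has mean tending to $1$, by the law of large numbers under the biased law. Its second moment is at most $e^{a'\ell}=o(B)$. So the density tends to $1$ in $L^1$, and the total variation distance tends to $0$. If $a<a'<I$, consider the event that $R>e^{a'\ell}$ in some region. Its reference probability is at most $Be^{-a'\ell}\to0$, while its probability under the mixture tends to $1$. So the distance tends to $1$. Both conclusions persist when all biases are multiplied by one fair sign, which makes $\mu$ symmetric.

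It therefore suffices to find $\nu$ for which the two entropies $I_{\mathrm{vote}}$ and $I_{\mathrm{Gauss}}$ are strictly ordered in the required direction, and to choose $a$ between them. For statement 1, take $\nu=\delta_\varepsilon$. Then
\[
I_{\mathrm{vote}}=N\sum_{j\geq1}\frac{\varepsilon^{2j}}{2j(2j-1)}>\frac{N\varepsilon^2}2\Big(1+\frac{\varepsilon^2}6\Big)\geq\frac{t^2N\varepsilon^2}2=I_{\mathrm{Gauss}}.
\]
For statement 2, take $\nu=(\delta_x+\delta_{-x})/2$ and let $x\to0$. To second order in $x$, the single-group densities are $1+x^2\sum_{i<j}X_iX_j$ and $1+t^2Nx^2(z^2-1)/2$. So $I_{\mathrm{vote}}\sim N(N-1)x^4/4$ and $I_{\mathrm{Gauss}}\sim t^4N^2x^4/4$. Hence $I_{\mathrm{vote}}<I_{\mathrm{Gauss}}$ for small $x>0$.

\subsection{Proof of Proposition \ref{prop:raw}}

The function $H^2$ is jointly convex, subadditive over products, and at most $1$. It thus suffices to treat one group of large size $k$ with a deterministic bias $|m|\leq1/2$. Set $v:=1-m^2$ and $\eta:=|m|/\sqrt k+1/k$. Consider a lattice point $s=km+x\sqrt k$ with $|x|\leq k^{1/8}$, and put $y:=s/k$. Stirling's formula gives
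\[
P_m(S=s)=\frac2{\sqrt{2\pi k(1-y^2)}}\,e^{-kI(y)+O(1/k)},\quad\text{where }I(m)=I'(m)=0\text{ and }I''(y)=\frac1{1-y^2}.
\]
Expanding around $m$ and using $I'''(m)=O(|m|)$, we obtain
\[
P_m(S=s)=\frac2{\sqrt{2\pi kv}}\,e^{-x^2/(2v)}\exp\big(O(\eta(1+x^4))\big),
\]
and $\eta(1+x^4)$ is bounded in this range. The mass which $\mathcal N(km,kv)$ gives to $[s-1,s+1]$ has the same expansion. By Hoeffding's inequality and the Gaussian tail bound, the remaining lattice points carry mass $O(k^{-2})$ under both laws. The squared Hellinger distance between the two lattice laws is therefore $O(\eta^2)=O(k^{-2}+m^4)$. Since $H^2(\mathcal N(0,v),\mathcal N(0,1))=O(m^4)$, the triangle inequality gives the stated bound.

If $m=0$, Sheppard's correction for rounding gives $\IE\widehat S_\lambda^2=N+1/3+o(1)$, whereas $\IE S_\lambda^2=N$. By (\ref{eq:cs}) with $f(s)=s^2/N$, each group has $H^2\geq c/N^2$ for large $N$. For $M$ independent groups we get $H^2\geq1-e^{-cM/N^2}$, which proves the last claim.

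\section{Examples of de Finetti Voting Models}\label{sec:examples}

In both examples all groups have size $N\to\infty$. The first shows that the critical speed depends on $M$, and that our error bound is sharp.

\begin{example}\label{ex:iid}
Let $m_\lambda=\pm\varepsilon$ with independent fair signs, and assume $x:=\sqrt N\varepsilon\leq1$. Then $\int L_t^2\,\dd\gamma=\cosh(t^2x^2)^M\leq e^{t^4Mx^4/2}$. So statement 1 of Theorem \ref{thm:phase} applies if $Mx^4\to0$, and statement 2 applies if $Mx^4$ is bounded. By (\ref{eq:cs}) with $f(z)=z^2$ in each coordinate, $H^2(G_{1/2},\gamma)\geq1-e^{-cMx^4}$, so statement 3 applies if $Mx^4\to\infty$. The critical speed is thus $\varepsilon\asymp N^{-1/2}M^{-1/4}$.

By Lemma \ref{lem:E} and independence, $H^2(Q,G_1)$ has exact order $\min\{1,Mx^4/N\}$. On the other hand, $D(2)\leq\ln\int L_2^2\,\dd\gamma\leq8Mx^4$. Hence (\ref{eq:entropy}) with $T=2$ is attained up to a constant whenever $Mx^4\leq N$.
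\end{example}

The second example cannot be handled by conditioning on the biases.

\begin{example}\label{ex:path}
Index the groups by $\{1,\ldots,\ell\}\times\{-\ell,\ldots,\ell\}^3$, where $\ell\to\infty$. A campaign moves along the graph of a simple random walk on $\mathbb Z^3$. The $\ell$ groups it visits receive the bias $\pm\beta/\sqrt N$, with one common fair sign, and all other groups are unbiased. Then $L_t(z)=(\mathcal W_\ell^{t\beta}(z)+\mathcal W_\ell^{t\beta}(-z))/2$, where $\mathcal W_\ell^\beta$ is the normalised partition function of the directed polymer in the Gaussian environment $z$. There is a $\beta_c\in(0,\infty)$ such that $(\mathcal W_\ell^\beta)_\ell$ is uniformly integrable for $0\leq\beta<\beta_c$ and tends to $0$ almost surely for $\beta>\beta_c$; see \cite{CY}. Theorem \ref{thm:phase} yields
\[
\TV(Q,G_1)\to0\quad\text{if }0\leq\beta<\beta_c,\qquad\TV(\IP,P_0)\to1\quad\text{if }\beta>\beta_c.
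\]
In the first case $\IP$ is also contiguous to $P_0$. This holds for any relative growth of $\ell$ and $N$. The group-by-group bound mentioned in the Introduction is of order $\beta^2\ell/N$, and so requires $\ell=o(N)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We studied de Finetti voting models with large groups and uniformly small biases, without restricting the number of groups or the dependence between their biases.
\begin{itemize}
\item The transition away from independent voting occurs where it occurs for the Gaussian mixture, up to a relative change of order $1/n_\lambda+\varepsilon_\lambda^2$ in the biases. This order is optimal.
\item If the Gaussian mixture with slightly inflated biases is contiguous to the standard normal law, then the mixture approximates the joint law of all normal scores in total variation.
\item If the rescaled biases are bounded, then the squared Hellinger error lies between constant multiples of the noise sensitivity $\Xi$ at two nearby scales.
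\end{itemize}
In the slow regime, we obtain a limit law only when the bound in Theorem \ref{thm:error} or Proposition \ref{prop:raw} tends to zero. Example \ref{ex:iid} with $Mx^4\geq N$ shows that the Gaussian approximation can fail there.

\end{document}
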